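# How Many Spectral Projections Must Be Shared? Exact Counts for Blind Hyperspectral Reconstruction at the Minimal Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral compressive acquisition (SpeCA) measures all pixels of a hyperspectral image with one shared matrix and adds pixel dependent projections. This paper asks what is lost when shared projections are replaced with pixel dependent ones. The setting is noise free and the projections are Gaussian. The image has $n_b$ bands and rank $p<n_b$, any $p$ pixels are linearly independent, and $r\le p$ projections are shared. All allocations of measurements that give perfect reconstruction with probability one are determined. When the measurements match the degrees of freedom in number, with between $p$ and $n_b$ per pixel, the complex images of rank at most $p$ that fit the data are counted exactly. If no pixel receives more than $p+1$ measurements, the count is the degree of a Grassmannian times the probability that a corner of a random unitary matrix has Frobenius norm at most one. For fixed $p$ and $1\le r<p$, it grows like $(p^p/r^r)^{n_b}$ up to polynomial factors, and entrywise positive real images attain this growth on an open set of instances.**

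***Index Terms*—Hyperspectral imaging, blind compressive sensing, random projections, identifiability, Schubert calculus, random unitary matrices.**

## I. Introduction

Spaceborne spectrometers have little computing power and narrow communication links. Random projections suit them because almost all of the work is moved to the ground. When the spectra lie in an unknown subspace of dimension $p$, the decoder must recover both the subspace and the pixels.

The SpeCA scheme of Martín and Bioucas-Dias [1] uses two kinds of measurements. At least $p$ projections, shared by all pixels, reveal the pixel coefficients. Pixel dependent projections then reveal the subspace through a linear system. The authors point out that their decoder cannot exchange these two roles.

It is natural to ask whether this limitation belongs to the decoder or to the data. Suppose that each pixel keeps its number of measurements, but some of the shared projections are drawn afresh at every pixel. How many images then fit the data?

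### A. Proposed Approach and Contributions

The images that fit the data are identified with the zeros of a section of a vector bundle. For noise free Gaussian measurements of an image in general position, with $r\le p$ shared projections, this gives four results.

1. Theorem 1 counts the complex solutions of every minimal design, as defined in Section II-A.
2. Theorem 2 characterizes perfect reconstruction. Sharing fewer than $p$ projections guarantees uniqueness only for allocations that already guarantee it with no sharing. Sharing $p$ projections guarantees it for every minimal design.
3. Theorem 3 treats minimal designs with at most $p+1$ measurements per pixel. It expresses the count through a random unitary matrix and gives its growth rate.
4. Theorem 4 shows, for those designs and $1\le r<p$, that the ambiguity also occurs among real images and even among positive ones.

### B. Related Work

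For generic linear measurements of an algebraic model, as many measurements as the dimension leave finitely many candidates, and one more identifies a generic signal [2]. The oversampled case of Theorem 2 adapts that dimension count. Related work treats identifiability from coordinate projections [3], uniqueness in blind compressive sensing [4], and fast recovery from oversampled independent column-wise projections [5].

The two extreme cases of the count are not new. With $r=p$ the problem is linear, as in [1]. With $r=0$ it is a classical special Schubert problem, whose solutions are counted by a Kostka number [6], and the Kostka numbers equal to one are known [7]. To the best of my knowledge, the count for partial sharing, its unitary matrix form, and the resulting classification are new.

The real solutions are built from the reality theorems of Sottile [8] and Vakil [9]. The use of parity to force a real solution is borrowed from pole placement [10].

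### C. Paper Organization

Section II formulates the problem and states the theorems. Section III evaluates the formulas, and Section IV concludes. The proofs are in the Appendix.

## II. Problem Formulation and Proposed Solution

Let $X=[x_1,\dots,x_n]\in\mathbb R^{n_b\times n}$ have rank $p$, with $1\le p<n_b$. Assume that $X$ is in *general position*: any $p$ of its columns are linearly independent.

### A. The Measurement Strategy

Let $r\in\{0,\dots,p\}$ be the number of shared projections, called $m_a$ in [1]. Put
$$k=p-r,\qquad d=n_b-p .$$
The decoder knows $p$ and the measurement matrices, and it receives
$$AX\quad\text{and}\quad B_ix_i,\qquad i=1,\dots,n .$$
The matrices $A\in\mathbb R^{r\times n_b}$ and $B_i\in\mathbb R^{(k+e_i)\times n_b}$ have independent $\mathcal N(0,1)$ entries.

Pixel $i$ thus receives $p+e_i$ measurements, where $-k\le e_i\le d$. It is *full* if $e_i=d$, in which case further measurements of it would be redundant. A real or complex matrix is *consistent* if it has rank at most $p$ and produces the same measurements as $X$.

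Write $|e|=\sum_ie_i$. There are $np+|e|$ measurements and $np+pd$ degrees of freedom. A design is *minimal* if all $e_i\ge0$ and $|e|=pd$.

### B. The Number of Consistent Images

Let $h_t$ be the sum of all monomials of degree $t$ in its arguments. Define $\Delta_{p,r}(e)$ as the coefficient of $y_1^{d+k-1}y_2^{d+k-2}\cdots y_k^{d}$ in
$$\prod_{j<l}(y_j-y_l)\ \prod_{j=1}^k(1-y_j)^r\ \prod_{i=1}^n h_{e_i}(1,y_1,\dots,y_k).\tag{1}$$
For $k=0$, this coefficient is $1$.

**Theorem 1.** *For an image in general position and a minimal design, there are, with probability one, exactly $\Delta_{p,r}(e)$ consistent complex matrices. All have rank $p$.*

*Proof.* See Appendix A. □

### C. Conditions for Perfect Reconstruction

**Theorem 2.** *An image in general position is, with probability one, the only consistent real matrix if and only if all $e_i\ge0$ and either $|e|>pd$, or $|e|=pd$ and at least one of the following holds:*

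**i)** *$r=p$;*

**ii)** *at least $p-1$ pixels are full;*

**iii)** *at most $p+1$ pixels have $e_i>0$.*

*The same criterion holds for uniqueness among complex matrices.*

*Proof.* See Appendix B. □

### D. At Most One Additional Measurement per Pixel

Call a minimal design a *unit design* if all $e_i\in\{0,1\}$, and write its count as $\Delta_{p,r}$. For $r=p$, this is the measurement strategy of [1] with one additional projection on each of $pd$ pixels. Let
$$g_t=(td)!\prod_{j=0}^{t-1}\frac{j!}{(d+j)!}$$
be the degree of the Grassmannian of $t$-dimensional subspaces of $\mathbb C^{t+d}$.

**Theorem 3.** *Let $T$ be the upper left $r\times d$ corner of a Haar distributed $n_b\times n_b$ unitary matrix. For a unit design,*
$$\Delta_{p,r}=g_p\,\Pr\{\|T\|_F\le1\}.\tag{2}$$
*If $p,d\ge2$, then*
$$\Delta_{p,0}=\Delta_{p,1}>\Delta_{p,2}>\dots>\Delta_{p,p}=1 .$$
*For fixed $p$ and $r\ge2$, as $d\to\infty$,*
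$$\Delta_{p,r}\sim(1-1/r)^{rk}\binom{pd}{kd}g_k .\tag{3}$$
*For all fixed $p$ and $r$, the count equals $(p^p/r^r)^d$ up to factors polynomial in $d$, where $0^0=1$.*

*Proof.* See Appendix C. □

When a single projection is unshared, (1) gives
$$\Delta_{p,p-1}=\sum_{t=0}^{p-1}(-1)^t\binom{p-1}{t}\binom{pd}{d-t}.\tag{4}$$

### E. Real and Positive Images

Let $f^\lambda$ denote the number of standard Young tableaux of shape $\lambda$. The shape $(d,q^k)$ has one row of length $d$ and $k$ rows of length $q$.

**Theorem 4.** *Consider a unit design with $1\le r<p$.*

**a)** *Let $q_1+\dots+q_r=d$, with integers $q_j\ge0$. On a nonempty open set of real triples $(X,A,(B_i))$ with $X$ of rank $p$, there are at least*
$$R=\prod_{j=1}^r f^{(d,q_j^k)}$$
*consistent matrices with positive entries. If the $q_j$ differ by at most one and $d\ge2$, then $R\ge d^{-C}\Delta_{p,r}$, where $C$ depends only on $p$.*

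**b)** *If $\Delta_{p,r}$ is even, every image in general position has, with probability one, a second consistent real matrix. For fixed $p$ and $r$, the count is even for a set of values of $n_b$ of natural density one.*

*Proof.* See Appendix D. □

## III. Results

The values in this section come from the formulas. No simulations are involved.

### A. Small Sizes

TABLE I. NUMBER OF CONSISTENT COMPLEX IMAGES FOR UNIT DESIGNS

| $p$ | $n_b$ | $r=0,1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|---|
| 3 | 5 | 5 | 4 | 1 | – |
| 3 | 6 | 42 | 21 | 1 | – |
| 4 | 6 | 14 | 13 | 7 | 1 |
| 4 | 7 | 462 | 341 | 57 | 1 |
| 4 | 8 | 24024 | 12012 | 484 | 1 |

Table I was computed from (1), and it provides a check on (2). When $r=2$ and $n_b=2p$, the left and right halves of the first two rows of the unitary matrix are exchangeable, and their squared norms sum to two. The probability in (2) is then $1/2$, in agreement with the second and fifth rows.

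### B. Cuprite Dimensions

The Cuprite scene in [1] has $n_b=188$ and estimated dimension $p=14$. Consider an exactly rank-14 image with these bands, in general position, under a unit design.

With 14 shared projections, the solution is unique. With 13, there are about $2\times10^{270}$ complex solutions. Modulo two, (4) equals $\binom{pd+p-1}{d}=\binom{2449}{174}$, which is even. A second real solution therefore exists almost surely.

## IV. Conclusions and Future Research Lines

At the minimal measurement rate, the distinction between the two measurement processes of SpeCA belongs to the data. Outside the two exceptional families of Theorem 2, all $p$ projections must be shared to guarantee uniqueness.

One further nonredundant measurement removes the ambiguity, and no claim is made here about the cost or stability of decoding in that case. The typical number of real solutions remains open. So does the question of whether all solutions can be real when $1<r<p$.

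## Appendix

Almost surely, any $r$ columns of $AX$ are independent. Fix such an $A$, and let $K=\ker A\subset\mathbb C^{n_b}$, so that $\dim K=k+d$. Choose real coordinates in which
$$x_i=(a_i,v_i)\in\mathbb C^r\oplus K,\qquad a_i=Ax_i .$$
Only the restrictions of the $B_i$ to $K$ matter, and $B$ denotes their tuple. *Generic* means outside a proper algebraic subset, which a real Gaussian $B$ avoids almost surely. Let $U$ be the complex column span of $X$.

Two standard facts are used [11, Chs. 3 and 14]. Here $c(\cdot)$ is the total Chern class.

- On a smooth projective variety, a section of a bundle of rank equal to the dimension, with only nondegenerate zeros, has as many zeros as the integral of the top Chern class.
- Let $\mathcal E$ have rank $m+1$, and let $\zeta$ be the hyperplane class on its bundle of lines. Then $\zeta^{m+t}$ pushes forward to the degree-$t$ part of $1/c(\mathcal E)$.

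### A. Proof of Theorem 1

*1) A compact parameter space.* A $p$-dimensional subspace $U'$ with $AU'=\mathbb C^r$ can be written uniquely as
$$U'=\{(a,v):\ v\bmod W=\Phi a\},$$
where $W=U'\cap K$ has dimension $k$ and $\Phi:\mathbb C^r\to K/W$ is linear.

Let $\mathbb G$ be the Grassmannian of such $W$, with tautological subbundle $\mathcal W$ and quotient bundle $\mathcal Q$. Let $\mathbb P\to\mathbb G$ be the bundle of lines $\ell=[\lambda:\Phi]$ in $\mathcal O\oplus\mathrm{Hom}(\mathbb C^r,\mathcal Q)$. It has dimension $pd$, and its open part $\lambda\ne0$ parametrizes the subspaces $U'$.

Define a bundle $\mathcal F_i$ of rank $k+1$ on $\mathbb P$ by its fibers
$$\{(\lambda,\Phi,v):\ (\lambda,\Phi)\in\ell,\ v\in K,\ v\bmod W=\Phi a_i\}.$$
It contains $\mathcal W$, and the quotient is the tautological line bundle of $\mathbb P$.

Let $\mathbb Y\to\mathbb P$ parametrize a choice of one line $\mathcal L_i$ in each $\mathcal F_i$. It is smooth, irreducible and projective, of dimension $pd+nk$. Where $\lambda\ne0$ on every $\mathcal L_i$, its points are the pairs $(U',X')$ such that the columns of $X'$ lie in $U'$ and $AX'=AX$. In particular,
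$$\mathcal V=\{X':\ \operatorname{rank}X'=p,\ AX'=AX\}$$
is an open subset of $\mathbb Y$.

Put $\psi_i(\lambda,\Phi,v)=v-\lambda v_i$. The maps $B_i\psi_i$ form a section $\beta$ of $\bigoplus_i(\mathcal L_i^*)^{\oplus(k+e_i)}$. Every consistent matrix lifts to a zero of $\beta$, and every zero in $\mathcal V$ is a consistent matrix.

Let $\mathcal V_0$ consist of the $X'\in\mathcal V$ whose span differs from $U$ and which agree with $X$ at the full pixels and at no others.

**Lemma 1.** *Let all $e_i\ge0$ and let $B$ be generic. If $|e|>pd$, the only zero of $\beta$ is $X$. If $|e|=pd$, every other zero lies in $\mathcal V_0$, and all zeros are nondegenerate.*

Steps 2 and 3 prove the lemma.

*2) Location of the zeros.* Over the point $U\in\mathbb P$, each $\psi_i$ takes values in $U\cap K$, on which $B_i$ is injective. Hence $X$ is the only zero over $U$.

Partition the rest of $\mathbb Y$ into sets $\mathbb Y_I$, according to
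$$I=\{i:\ \psi_i\text{ vanishes on }\mathcal L_i\},\qquad j=|I| .$$
For $i\in I$, a generator of $\mathcal L_i$ has $v=\lambda v_i$. Thus $\mathcal L_i$ is determined by $(W,\ell)$, and $\Phi a_i=\lambda v_i\bmod W$. There are two cases.

- If $\lambda=0$ on $\ell$, the nonzero map $\Phi$ kills $a_i$ for all $i\in I$. Then $j<r$, and $(W,\ell)$ ranges over a set of dimension $kd+(r-j)d-1=(p-j)d-1$.
- If $\lambda\ne0$ on $\ell$, then $U'\ne U$ contains $x_i$ for all $i\in I$. Then $j<p$, and $U'$ ranges over an open subset of a Grassmannian of dimension $(p-j)d$.

Consequently,
$$\dim\mathbb Y_I\le(p-j)d+(n-j)k.\tag{5}$$

The set $\mathbb Y_I\setminus\mathcal V$ has dimension strictly below this bound. To see this, it suffices to complete the columns $x_i$, $i\in I$, to a point of $\mathcal V$ over each $U'$ of the second case. Suppose that $t<p$ independent columns have been chosen, with span $E$. If $t<r$, any admissible next column lies outside $E$, by independence of the $a_i$. If $t\ge r$, then $\dim(E\cap W)=t-r<k$. The next column ranges over a translate of $W$, so it can again be chosen outside $E$.

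At a fixed point of $\mathbb Y_I$, the equation $\beta=0$ imposes independent linear conditions on $B$. Their number is
$$\sum_{i\notin I}(k+e_i)=(p-j)d+(n-j)k+(|e|-pd)+\sum_{i\in I}(d-e_i).$$
Compare this with (5). For generic $B$, a zero in $\mathbb Y_I$ can exist only if $|e|=pd$, every pixel of $I$ is full, and the zero lies in $\mathcal V$. Conversely, every full pixel belongs to $I$, since its matrix $B_i$ is invertible on $K$.

*3) Nondegeneracy.* Let $|e|=pd$, and write the columns of $X'$ as $(a_i,v_i')$. At $X'\in\mathcal V_0$, the equations $v_i'=v_i$ of the full pixels have independent differentials. Indeed, those columns are independent, and $X'+\Theta X'\in\mathcal V$ for every small linear map $\Theta:\mathbb C^{n_b}\to K$.

On $\mathcal V_0$, the remaining functions $B_i(v_i'-v_i)$ define a submersion jointly in $(X',B)$, because $v_i'\ne v_i$. By generic smoothness, their zeros are nondegenerate for generic $B$.

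At $X$, one choice of $B$ with injective differential suffices. Put $W_0=U\cap K$ and split $K=W_0\oplus\mathbb C^d$. A tangent vector to $\mathcal V$ at $X$ has columns $\dot v_i\in K$ whose $\mathbb C^d$ components are $\Theta x_i$, for some linear $\Theta:U\to\mathbb C^d$.

Write the list $1,\dots,d$ a total of $p$ times, and cut the result into consecutive blocks of lengths $e_i$. Let $B_i$ read the $W_0$ component and the coordinates in block $i$. Since $e_i\le d$, each coordinate is read at $p$ distinct pixels. If all $B_i\dot v_i=0$, each row of $\Theta$ therefore kills a basis of $U$. Thus $\Theta=0$, and then all $\dot v_i=0$. This proves Lemma 1.

*4) The count.* By Lemma 1, the number of consistent matrices is $\int_{\mathbb Y}\prod_ic_1(\mathcal L_i^*)^{k+e_i}$. Let $\zeta$ be the hyperplane class of $\mathbb P$, and let $\sigma_t=c_t(\mathcal Q)$. Since $c(\mathcal W)c(\mathcal Q)=1$, one has $1/c(\mathcal F_i)=c(\mathcal Q)/(1-\zeta)$. Pushing forward to $\mathbb P$ and then to $\mathbb G$ gives
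$$\int_{\mathbb P}\prod_i\sum_{t=0}^{e_i}\sigma_t\zeta^{e_i-t}
=\int_{\mathbb G}c(\mathcal W)^r\prod_i(1+\sigma_1+\dots+\sigma_{e_i}).\tag{6}$$

In the Chern roots $y_j$ of $\mathcal W^*$, one has $c(\mathcal W)=\prod_j(1-y_j)$ and $\sigma_t=h_t(y)$. Integration over $\mathbb G$ extracts the coefficient of the Schur polynomial $s_{(d^k)}(y)$. After multiplication by the Vandermonde product, this is the coefficient specified in (1). □

### B. Proof of Theorem 2

Four properties of minimal designs are needed. Let $\kappa_p(e)$ be the Kostka number that counts semistandard tableaux of shape $(d^p)$ and content $e$. It is the coefficient of $s_{(d^p)}$ in $\prod_ih_{e_i}$ [12].

**(P1)** *$\Delta_{p,0}(e)=\Delta_{p,1}(e)=\kappa_p(e)$.*

For $r=0$, only the top-degree part of (1) contributes. For $r=1$, homogenize (1) with a variable $y_0$. Its first two factors become the Vandermonde product in $p$ variables.

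**(P2)** *For $p\ge2$, deleting a full pixel and replacing $(p,r)$ with $(p-1,\max(r-1,0))$, at fixed $d$, preserves $\Delta$.*

For $r\ge1$, the full pixel contributes $c(\mathcal Q)$ to (6), which cancels one factor $c(\mathcal W)$. For $r=0$, list that pixel first. Its letter then fills the first row of every tableau.

**(P3)** *$1\le\Delta_{p,r}(e)\le\kappa_p(e)$.*

The lower bound holds because $X$ is consistent. On the manifold of rank-$p$ matrices, $X'\mapsto AX'$ is a submersion along $\mathcal V$. By Lemma 1, the consistent matrices are therefore nondegenerate solutions of all the measurement equations on that manifold. They persist when $[A;B_i]$ is perturbed independently at each pixel, which gives a generic design with $r=0$.

**(P4)** *If $e_i\ge e_j+2$, moving one measurement from pixel $i$ to pixel $j$ does not decrease $\Delta$.*

Appendix A applies unchanged to every complex matrix of $\mathcal V$ in general position, and these form a dense open subset. Hence $\Delta_{p,r}(e)$ is the degree of the dominant map $(X',B)\mapsto(B,(B_iv_i')_i)$.

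Let $\overline{\mathcal V}$ be the closure of $\mathcal V\subset K^n$ in the product of $n$ projective spaces of dimension $k+d$, with hyperplane classes $\xi_i$. A generic product of linear subspaces of codimensions $k+e_i$ meets $\overline{\mathcal V}$ transversally and inside $\mathcal V$. Therefore
$$\Delta_{p,r}(e)=\int_{\overline{\mathcal V}}\prod_i\xi_i^{k+e_i}.$$

On an irreducible projective variety, the Khovanskii–Teissier inequality [13, Sec. 1.6] states that
$$(\xi_i\xi_j\Gamma)^2\ge(\xi_i^2\Gamma)(\xi_j^2\Gamma)$$
for nef classes $\xi_i,\xi_j$ and any product $\Gamma$ of nef classes of complementary degree. Fix $e_i+e_j$ and the other entries. The counts then form a log-concave sequence, which is positive by (P3) and symmetric by (1). Such a sequence is nondecreasing toward its middle, which proves (P4).

*Sufficiency.* If $|e|>pd$, apply Lemma 1. Now let $|e|=pd$. In case i), $k=0$ and $\Delta=1$. In case ii), (P2) reduces to $p=1$, where (P1) gives $\Delta=1$. In case iii), the tableaux use an alphabet of $p+1$ letters, so each column omits exactly one letter. The content determines these columns, and their order is forced. Thus $\kappa_p(e)=1$, and (P3) applies.

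*Necessity below the minimal rate.* If some $e_i<0$, any real vector of the nonzero space $U\cap K\cap\ker B_i$ can be added to $x_i$.

If all $e_i\ge0$ and $|e|<pd$, extend the design to a minimal one, which is possible because $n\ge p$. Lemma 1 shows that the original equations have independent differentials at $X$. They therefore have a real solution manifold of positive dimension.

*Necessity at the minimal rate.* Suppose that i)–iii) all fail. Then $p,d\ge2$, at most $p-2$ entries of $e$ equal $d$, and at least $p+2$ are positive. Hence the partial sums of $e$, sorted in decreasing order, are bounded by those of
$$e^*=(\underbrace{d,\dots,d}_{p-2},\,d-1,\,d-1,\,1,\,1,\,0,\dots,0).$$
Up to order, $e$ is thus obtained from $e^*$ by transfers of the kind in (P4). Since $r\le p-1$, (P2) and (P1) give
$$\Delta_{p,r}(e)\ge\Delta_{p,r}(e^*)=\kappa_2(d-1,d-1,1,1)=2 .$$
The two tableaux are those whose first row ends in 2 or in 3.

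It remains to find real solutions. Consider the pairs $(X',B)$ with $X'\in\mathcal V_0$ consistent. They form a vector bundle over $\mathcal V_0$. In turn, $\mathcal V_0$ is open in an affine bundle over an open subset of a Grassmannian. All these constructions are real, so the variety of pairs is smooth and irreducible, and its real points are Zariski dense.

Since $\Delta\ge2$, its projection to $B$ is dominant by Lemma 1. The differential of the projection is therefore onto at some real point. An open set of real $B$, which has positive Gaussian measure, thus admits a second real solution. □

### C. Proof of Theorem 3

The case $r=0$ of (2) is (P1), so let $r\ge1$. Write $H_\mu$ for the product of the hook lengths of a partition $\mu$, $\mu'$ for its conjugate, and $t=|\mu|$. The Cauchy identities and the hook and hook-content formulas are in [12].

Expand $c(\mathcal W)^r=c(\mathcal Q)^{-r}$ in (6) by the Cauchy identity. Pieri's rule gives
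$$\Delta_{p,r}=\sum_{\mu\subseteq(k^d)}(-1)^t s_\mu(1^r)\binom{pd}{kd-t}f^{\mu^\vee},\tag{7}$$
where $\mu^\vee$ is the complement of $\mu$ in the rectangle with $d$ rows and $k$ columns.

For a shape $\lambda$ with at most $d$ rows,
$$f^\lambda=\frac{|\lambda|!\,s_\lambda(1^d)}{\prod_{(i,j)\in\lambda}(d+j-i)} .$$
By duality, $s_{\mu^\vee}(1^d)=s_\mu(1^d)$. The cells removed from the rectangle to form $\mu^\vee$ contribute $\prod_{(i,j)\in\mu}(k+i-j)=H_\mu s_{\mu'}(1^k)$ to the denominator for the rectangle. Since $f^{(k^d)}=g_k$, it follows that
$$f^{\mu^\vee}=g_k\,\frac{(kd-t)!}{(kd)!}\,H_\mu\, s_\mu(1^d)\,s_{\mu'}(1^k).\tag{8}$$

A standard complex Gaussian $r\times d$ matrix $G$ satisfies [14]
$$\mathbb E\,s_\mu(GG^*)=H_\mu s_\mu(1^r)s_\mu(1^d),$$
where $s_\mu$ is evaluated at the eigenvalues. Let $Z$ be uniform in the Frobenius unit ball of $\mathbb C^{r\times d}$. Then $G$ has the law of $\sqrt\gamma\,Z$, with $\gamma$ an independent Gamma$(rd+1)$ variable. Hence
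$$\mathbb E\,s_\mu(ZZ^*)=\frac{(rd)!}{(rd+t)!}\,H_\mu s_\mu(1^r)s_\mu(1^d).$$
Substitute this and (8) in (7), and apply the dual Cauchy identity:
$$\Delta_{p,r}=\binom{pd}{kd}\,g_k\ \mathbb E\det(I-ZZ^*)^k.\tag{9}$$

Since $n_b=r+d+k$, the corner $T$ has density proportional to $\det(I-TT^*)^k$ on the operator norm unit ball [15, Sec. 3.8]. The normalizing integral is [16]
$$\pi^{rd}\prod_{j=k}^{p-1}\frac{j!}{(d+j)!}=\pi^{rd}\,\frac{g_p\,(kd)!}{g_k\,(pd)!}.$$
The Frobenius unit ball lies inside the operator norm ball and has volume $\pi^{rd}/(rd)!$. Thus (9) is equivalent to (2).

For $r\le1$, the probability in (2) is one. For $1\le r<p$ and $d\ge2$, take the $(r+1)\times d$ matrix with entries $0.9$ at $(1,1)$ and $(r+1,2)$ and zeros elsewhere. The corner density is positive near this matrix. Its Frobenius norm exceeds one, while that of its first $r$ rows is below one. This proves the strict inequalities.

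As $d\to\infty$, $ZZ^*\to I/r$ in probability, so (9) and bounded convergence give (3). Stirling's formula, applied to (3) or to $g_p$ when $r\le1$, gives the growth rate. □

### D. Proof of Theorem 4

*Part a).* The construction uses the theorem that every zero-dimensional Schubert problem on a Grassmannian has real flags for which the intersection is transverse and entirely real [9]; see also [8].

Split $K=K_0\oplus K_1\oplus\dots\oplus K_r$ over the reals, with dimensions $k,q_1,\dots,q_r$. Represent $W$ as the graph of $\Theta=(\Theta_1,\dots,\Theta_r)$, where $\Theta_j:K_0\to K_j$. Represent $\Phi$ by columns $m_1,\dots,m_r\in K_1\oplus\dots\oplus K_r$.

Treat the data $(a_i,B_i,z_i)$ as free, with $z_i$ in the role of $B_iv_i$. Each of the $pd$ pixels with $e_i=1$ gives the equation
$$\det\left[\,B_i\begin{pmatrix}I\\ \Theta\end{pmatrix},\ B_i\Phi a_i-z_i\right]=0.\tag{10}$$
A solution $(\Theta,\Phi)$ determines a unique matrix that fits the data, provided that every $B_i$ is injective on $W$.

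Divide these pixels into groups of sizes $d+kq_j$. In group $j$, let $a_i$ be the $j$th coordinate vector. Equation (10) then says that the $(k+1)$-dimensional space
$$P_j=W+\mathbb C(1,m_j)\subset\mathbb C\oplus K$$
meets $\ker[-z_i,B_i]$ nontrivially. This is an arbitrary Schubert condition of codimension one.

If $\Theta_l=0$ for all $l\ne j$, the variables $(\Theta_j,m_j)$ are coordinates on a dense open subset of the Schubert variety
$$\{P:\ \dim(P\cap(K_0\oplus K_j))\ge k\}.$$
It has dimension $d+kq_j$ and degree $f^{(d,q_j^k)}$. By the cited theorem, real data can be chosen for group $j$ with that many nondegenerate real solutions. After a small generic perturbation, all of them lie in this open subset.

To combine the groups, let $D_j$ multiply $K_j$ by $\varepsilon$ and fix the other summands. Replace $B_i$ with $B_iD_j^{-1}$ in group $j$, and substitute $\Theta=\varepsilon\Theta'$ and $m_j=D_jm_j'$. The equations of group $j$ become the original ones, evaluated at $\Theta_j'$, $m_j'$ and $\varepsilon\Theta_l'$ for $l\ne j$. At $\varepsilon=0$ the groups decouple. By the implicit function theorem, (10) has $R$ nondegenerate real solutions for small $\varepsilon\ne0$.

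Give the pixels with $e_i=0$ arbitrary real data, with $a_i$ equal to the first coordinate vector. Then perturb all data generically. The $R$ solutions persist, and they yield distinct rank-$p$ matrices, for the following reason.

For fixed $\Theta$, $\Phi$ and $a_i$, equation (10) is a generic determinant in linear coordinates on $(B_i,z_i)$, so it is irreducible. Hence the pairs of data and solutions form an irreducible variety of the same dimension as the data space. The pairs for which some $B_i$ is not injective on $W$, or for which the resulting matrix has rank below $p$, form a proper closed subset. Generic data avoid its projection. Finally, a rank-$p$ matrix determines its span, and thus $(\Theta,\Phi)$.

All columns of these $R$ matrices lie in the open half-space where the coordinates of $a$ have positive sum. They therefore lie in the interior of one simplicial cone. Change coordinates in $\mathbb R^{n_b}$ so that this cone becomes the positive orthant, and transform the measurement matrices accordingly. Take one of the solutions as $X$. Nondegeneracy, injectivity, rank and positivity all persist under small changes of $(X,A,(B_i))$, which gives the open set.

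Frobenius' formula for $f^\lambda$ gives
$$f^{(d,q^k)}\ge\frac{(d+kq)!}{(d+k)!\,((q+k)!)^k}.$$
With $q_j=d/r+O(1)$, Stirling's formula yields $R\ge d^{-O(1)}(p^p/r^r)^d$. Theorem 3 completes the comparison.

*Part b).* Nonreal consistent matrices occur in conjugate pairs, and $X$ is real. An even count therefore forces a second real solution.

The polynomial $c(\mathcal W)^r$ has degree at most $kr$. By (6), $\Delta_{p,r}$ is thus an integer combination of the numbers $\binom{pd}{kd-t}$ with $0\le t\le kr$.

Suppose that $d\equiv-u\pmod{2^s}$ for integers with $kr<u\le2^s/(2p)$. The residues of $kd-t$ and $rd+t$ modulo $2^s$ are then $2^s-ku-t$ and $2^s-ru+t$. Their sum exceeds $2^s$, so the binary addition has a carry. By Kummer's theorem, all these binomial coefficients are even.

Fix $b$ with $2^b\ge2p$. Suitable $s$ and $u$ exist whenever the binary expansion of $d$ contains $b$ ones followed by a zero, with that zero at a place value above $kr$. The integers with this property have density one. □
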